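\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\what}{\widehat}
\newcommand{\Cbm}{C_{\rm bm}}

\title{A Short Proof of Model Selection Consistency in High-dimensional DAG Models under the Empirical Sparse Cholesky Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the strong model selection consistency theorem of \citet{LLL} for high-dimensional Gaussian directed acyclic graph (DAG) models, under its original assumptions. One Chernoff bound shows that the ratio of the residual sums of squares of the true support and any other support has a Pareto-type tail. This controls the expected posterior odds of all wrong supports in the same way, and a geometric series completes the proof. No truncation events, eigenvalue bounds for random matrices or noncentral chi-square inequalities are needed. The argument also gives an explicit finite-sample bound, halves the required beta-min constant and allows the prior to include supports of size proportional to the sample size.
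\end{abstract}

\noindent\textit{MSC subject classifications.} Primary 62F15; secondary 62C12, 62H22.

\noindent\textit{Keywords.} DAG model, Cholesky factor, fractional posterior, strong model selection consistency.

\section{Introduction}

Recovering the conditional independence structure of many variables from few observations is a basic problem of multivariate analysis. For Gaussian variables with a known ordering, this structure can be described by a directed acyclic graph (DAG), whose edges are the nonzero entries of the Cholesky factor of the precision matrix. A Bayesian procedure has \emph{strong model selection consistency} if the posterior probability of the true graph tends to one.

\citet{Cao} established this property for hierarchical DAG-Wishart priors. \citet{LLL} adapted the regression prior of \citet{MMW} to define the empirical sparse Cholesky (ESC) prior. Their Theorem 3.1 gives consistency for $p\ge n$ variables and $n$ observations, with in-degrees as large as a multiple of $n/\log p$ and squared coefficients as small as a multiple of $\log p/n$. That theorem is the subject of this paper; the estimation rates of \citet{LLL} are not treated here. Later, \citet{ZC} proved consistency for an extension of the model by a path argument, and \citet{FG} analyzed the corresponding fixed-design regression with unknown variance.

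The main obstacle is the unknown residual variance. Once it is integrated out, the posterior odds of two supports contain a ratio of dependent residual sums of squares, raised to a power of order $n$. \citet{LLL} and \citet{FG} linearize the logarithm of this ratio and confine the resulting random denominator to an interval. The exceptional events must then be controlled over all supports.

This paper makes two contributions. First, we bound the expectation of that power directly. The bound holds whether or not the candidate support contains the true one, and it rests on the Laplace transform of a central chi-square variable and the arithmetic--geometric mean inequality. Second, the same argument gives a finite-sample inequality with explicit constants, under weaker conditions than those of the original theorem.

Section \ref{sec:prelim} describes the model, the prior and the parameter class. Section \ref{sec:main} states the results and compares the argument with earlier ones. Section \ref{sec:proof} contains the complete proofs.

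\section{Preliminaries}\label{sec:prelim}

\subsection{Norms and Notations}

The Euclidean norm is $\|\cdot\|_2$, the cardinality of a set $S$ is $|S|$, and $a_S$ is the subvector of $a$ indexed by $S$. We write $x\vee y=\max(x,y)$. Following \citet{LLL}, $\lfloor x\rfloor$ is the greatest integer below $x$; the usual integer part works equally well. The symbol $\chi^2_N$ stands for a chi-square variable with $N$ degrees of freedom, so that $\bbE e^{-y\chi^2_N/2}=(1+y)^{-N/2}$ for $y\ge0$.

\subsection{Gaussian DAG Models}

Let $p=p_n\ge n$, and let
\begin{equation}\label{model}
X_1,\ldots,X_n\mid\Omega_n\ \overset{i.i.d.}{\sim}\ N_p(0,\Omega_n^{-1}),
\qquad \Omega_n=(I_p-A_n)^TD_n^{-1}(I_p-A_n),
\end{equation}
where the Cholesky factor $A_n$ is strictly lower triangular and $D_n=\operatorname{diag}(d_j)$ has positive diagonal entries. The support $S_{A_n}$ of $A_n$ is the edge set of the DAG, and the support $S_j\subseteq\{1,\ldots,j-1\}$ of its $j$th row is the parent set of vertex $j$. A subscript $0$ marks true values, as in $\Omega_{0n}$, $A_{0n}=(a_{0,ji})$, $d_{0j}$ and $S_{0j}$, and $\bbE_0$ is expectation under $\Omega_{0n}$.

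Write $\bfX_n$ for the $n\times p$ data matrix, $\tilde X_j$ for its $j$th column, $\tilde Z_j$ for its first $j-1$ columns and $\bfX_S$ for the columns indexed by $S$. With $a_{0j}=(a_{0,j1},\ldots,a_{0,j,j-1})^T$, model \eqref{model} gives, for each $j\ge2$,
\begin{equation}\label{reg}
\tilde X_j=\tilde Z_ja_{0j}+d_{0j}^{1/2}\xi,\qquad \xi\sim N_n(0,I_n)\ \text{independent of }\tilde Z_j .
\end{equation}
Let $P_S$ be the orthogonal projection onto the column space of $\bfX_S$, with $P_\emptyset=0$. For a given row $j$ and $S\subseteq\{1,\ldots,j-1\}$ with $|S|<n$, put
\[
\what a_S=(\bfX_S^T\bfX_S)^{-1}\bfX_S^T\tilde X_j,\qquad
\what d_S=n^{-1}\|(I_n-P_S)\tilde X_j\|_2^2 .
\]
Almost surely, $\bfX_S$ has rank $|S|$ and $\what d_S>0$.

\subsection{Empirical Sparse Cholesky Prior}

Let $c_1,c_2,\gamma$ be positive constants, and let $\nu_0$ and $R_2,\ldots,R_p$ be nonnegative hyperparameters. Denote the nonzero part of the $j$th row of $A_n$ by $a_{S_j}$. The ESC prior is the product over the rows of
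\begin{equation}\label{prior}
\begin{split}
a_{S_j}\mid d_j,S_j&\sim N_{|S_j|}\Big(\what a_{S_j},\ \frac{d_j}{\gamma}(\bfX_{S_j}^T\bfX_{S_j})^{-1}\Big),
\qquad \pi(d_j)\propto d_j^{-\nu_0/2-1},\\
\pi_j(S_j)&\propto\binom{j-1}{|S_j|}^{-1}(c_1p^{c_2})^{-|S_j|}\,I(|S_j|\le R_j).
\end{split}
\end{equation}
The first row has only the parameter $d_1$.

\subsection{$\alpha$-posterior Distribution}

For a fixed $\alpha\in(0,1)$, the $\alpha$-posterior $\pi_\alpha(\cdot\mid\bfX_n)$ is proportional to the prior times the $\alpha$th power of the likelihood. It factorizes over the rows. Set
\[
m=\frac{\alpha n+\nu_0}{2},\qquad \theta=c_1p^{c_2}\Big(1+\frac{\alpha}{\gamma}\Big)^{1/2}.
\]
Since $\|\tilde X_j-\bfX_Sa_S\|_2^2=n\what d_S+\|\bfX_S(a_S-\what a_S)\|_2^2$, integrating out $a_S$ produces the factor $(1+\alpha/\gamma)^{-|S|/2}$. The remaining integral of $d_j^{-m-1}\exp\{-\alpha n\what d_S/(2d_j)\}$ is proportional to $\what d_S^{\,-m}$. Hence
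\begin{equation}\label{post}
\pi_\alpha(S_j=S\mid\bfX_n)\ \propto\ \binom{j-1}{|S|}^{-1}\theta^{-|S|}\,\what d_S^{\,-m},
\qquad S\subseteq\{1,\ldots,j-1\},\quad |S|\le R_j .
\end{equation}

\subsection{Parameter Class}

Given $0<\epsilon_0<1/2$, $\Cbm>0$ and a positive integer $s_0$, which may depend on $n$, let $\calU_p$ consist of the precision matrices $\Omega_{0n}$ with the following properties.
\begin{itemize}
\item[\bf(A1)] All eigenvalues of $\Omega_{0n}$, and hence of $\Omega_{0n}^{-1}$, lie in $[\epsilon_0,\epsilon_0^{-1}]$.
\item[\bf(A2)] $|S_{0j}|\le s_0$ for every $j$.
\item[\bf(A3)] Every nonzero entry of $A_{0n}$ obeys the beta-min condition
\[
a_{0,ji}^2\ \ge\ \frac{16\,\Cbm}{\alpha(1-\alpha)\epsilon_0^2(1-2\epsilon_0)^2}\cdot\frac{\log p}{n}.
\]
\end{itemize}

\section{Main Results}\label{sec:main}

\citet{LLL} impose the following condition on the hyperparameters.

\medskip
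\noindent{\bf Condition (P)} {\it We have $\nu_0=o(n)$, $c_1=O(1)$, $\gamma=O(1)$, $c_2\ge2$ and, for all $j\ge 2$,
\[
R_j=\Big\lfloor\frac{n}{\log p}\Big(\frac1{\log n}\vee c_3\Big)\Big\rfloor,
\]
where $c_3$ is a constant with $0<c_3<\{(1-\alpha)/10\}^4\epsilon_0^2/\{128(1+2\epsilon_0)^2\}$.}

\subsection{Strong Model Selection Consistency}

The first statement is Theorem 3.1 of \citet{LLL}.

\begin{theorem}[Strong model selection consistency]\label{thm:sel}
Fix $0<\alpha<1$, $0<\epsilon_0<1/2$ and $\Cbm>c_2+2$. In model \eqref{model}, let the prior \eqref{prior} satisfy Condition {\rm(P)}, and suppose that $s_0\log p\le nc_3/2$. Then
\[
\sup_{\Omega_{0n}\in\calU_p}\bbE_0\big[\pi_\alpha(S_{A_n}\ne S_{A_{0n}}\mid\bfX_n)\big]=o(1).
\]
\end{theorem}

We obtain it from an inequality that does not require Condition (P).

\begin{theorem}[Finite-sample bound]\label{thm:fin}
Let $0<\alpha<1$, $0<\epsilon_0<1/2$, $\Cbm>0$ and $K=2/(1-\alpha)$. In model \eqref{model} with the prior \eqref{prior}, suppose that
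\begin{equation}\label{cap}
s_0\le R_j\le\frac{(1-\alpha)n}{4}-\nu_0,\qquad j=2,\ldots,p.
\end{equation}
Then
\begin{equation}\label{bound}
\sup_{\Omega_{0n}\in\calU_p}\bbE_0\big[\pi_\alpha(S_{A_n}\ne S_{A_{0n}}\mid\bfX_n)\big]
\ \le\ 4K\Big\{\frac{\sqrt K\,(s_0+1)\,p}{\theta}+\theta\,p^{2-2\Cbm}\Big\}.
\end{equation}
\end{theorem}

The right side of \eqref{bound} is $O(s_0p^{1-c_2}+p^{c_2+2-2\Cbm})$. Thus $\Cbm>(c_2+2)/2$ is already enough in Theorem \ref{thm:sel}. Moreover, $R_j$ may be proportional to $n$, and its admissible range \eqref{cap} does not involve the unknown $\epsilon_0$.

We now compare the proofs. \citet{LLL} treat supersets of $S_{0j}$ by a moment of the beta distribution. For the other supports they introduce three families of truncation events and a further family for the eigenvalues of the design. These call for central and noncentral chi-square tail inequalities, bounds on the extreme singular values of Gaussian matrices, and a lemma relating projections to restricted eigenvalues. The small constant $c_3$ is used in the union bound over the truncation events. \citet{FG} also separate the two kinds of supports and truncate, after first bounding the posterior dimension. \citet{ZC} work under their own assumptions and need high-probability bounds on posterior ratios of neighboring models throughout the model space. None of these steps occurs below. We avoid them by averaging over the omitted covariates together with the noise. This uses the Gaussian law of the design, which is part of model \eqref{model}, so the argument makes no claim about fixed designs.

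Several ingredients come from earlier work. Bounding posterior probabilities by odds against the truth, the projection onto $S\cap S_{0j}$ in \eqref{UV} and the counting identity in \eqref{count} appear in \citet{LLL}, who build on \citet{MMW}. Viewing omitted Gaussian covariates as additional noise is standard; see \citet{W} and, for correlated designs, \citet{V}. The closest precursor of our tail bound that we know of is due to \citet{RR}. He applies the Chernoff method to the \emph{difference} of the residual sums of squares of two supports of equal size, and then averages over an independent Gaussian design. \citet{R} bounds expected posterior probabilities by integrating tails of Bayes factors. The step added here is Lemma \ref{lem:ratio}: for the \emph{ratio}, one Chernoff parameter serves at every threshold and gives a Pareto-type tail, for nested and non-nested supports alike.

\begin{remark}
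As in the original definition of the prior, $c_1$ and $\gamma$ are positive constants in Theorem \ref{thm:sel}. If they vary with $n$, upper bounds alone cannot suffice: for fixed data, \eqref{post} concentrates on the empty set as $\gamma\downarrow0$ and on the largest sets as $c_1\downarrow0$. The final estimates of the original proof use $pR_j/\theta\to0$ and $\theta p^{2-\Cbm}\to0$. These two limits make \eqref{bound} vanish, so Theorem \ref{thm:fin} covers all such sequences as well.
\end{remark}

\section{Proofs of Theorems \ref{thm:sel} and \ref{thm:fin}}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:sel}]
We have $s_0+1\le2s_0\le c_3n/\log p$, so $s_0\le R_j$. Also $R_j+\nu_0=o(n)$, so \eqref{cap} holds for large $n$. Since $\theta$ is a constant multiple of $p^{c_2}$, $c_2\ge2$ and $n\le p$, the first term in \eqref{bound} is $O(1/\log p)$. The second is $O(p^{c_2+2-2\Cbm})=o(1)$.
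\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fin}]
Fix $\Omega_{0n}\in\calU_p$ and $j\ge2$, and put $T=S_{0j}$, $t=|T|\le R_j$ and $q=j-1$. Say that a support $S$ with $|S|\le R_j$ has type $(k,l)$ if $|S\setminus T|=k$ and $|T\setminus S|=l$. Its size is then $s=t+k-l$. By \eqref{post} and Lemma \ref{lem:odds} below,
\[
\bbE_0\,\pi_\alpha(S_j=S\mid\bfX_n)
\le\bbE_0\,\frac{\pi_\alpha(S_j=S\mid\bfX_n)}{\pi_\alpha(S_j=T\mid\bfX_n)}
\le\binom qt\binom qs^{-1}\theta^{\,l-k}\cdot2K^{1+k/2}p^{-2\Cbm l}.
\]
Each type that occurs contains $\binom tl\binom{q-t}k$ supports, and
\begin{equation}\label{count}
\binom tl\binom{q-t}{k}\binom qt\binom qs^{-1}=\binom sk\binom{q-s}{l}\le(s_0+1)^kp^l .
\end{equation}
The equality follows by expanding the factorials, and the inequality uses $\binom sk\le\prod_{i=1}^k\frac{s_0+i}{i}$. The supports of type $(k,l)$ therefore have total expected posterior mass at most $2Ku^kv^l$, where
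\[
u=\sqrt K\,(s_0+1)/\theta,\qquad v=\theta p^{1-2\Cbm}.
\]
Only $T$ has type $(0,0)$. If $u+v\le1/2$, it follows that
\[
\bbE_0\,\pi_\alpha(S_j\ne T\mid\bfX_n)\le2K\sum_{k+l\ge1}u^kv^l\le2K\sum_{i\ge1}(u+v)^i\le4K(u+v).
\]
If $u+v>1/2$, the final bound exceeds one and holds trivially. Summing over $j$ gives \eqref{bound}.
\end{proof}

\subsection{Lemmas for the proof of Theorem \ref{thm:fin}}

\begin{lemma}\label{lem:ratio}
Let $N\ge1$ and $k\ge0$ be integers and let $\tau\ge0$. For mutually independent $\xi_i\sim N(0,1)$ and $\eta_i\sim N(0,\tau^2)$, put
\[
U=\sum_{i=1}^{N+k}\xi_i^2,\qquad V=\sum_{i=1}^{N}(\xi_i+\eta_i)^2 .
\]
If $0<\lambda<1$ and $0<2m<\lambda N$, then
\[
\bbE\big[(U/V)^m\big]\le\frac{\lambda N}{\lambda N-2m}\,(1-\lambda)^{-k/2}\,\{1+(1-\lambda)\tau^2\}^{-m}.
\]
\end{lemma}

\begin{proof}
Let $\rho=1+(1-\lambda)\tau^2$. The $N(0,1)$ density multiplied by $e^{\lambda x^2/2}$ is $(1-\lambda)^{-1/2}$ times the $N(0,(1-\lambda)^{-1})$ density. When the $\xi_i$ have the latter law, $\xi_i+\eta_i$ has variance $\rho/(1-\lambda)$, so $V/\rho$ is distributed as $\chi^2_N/(1-\lambda)$. Markov's inequality thus gives, for $w>0$,
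\begin{equation}\label{tail}
\begin{split}
\bbP(\rho U/V\ge w)&\le\bbE\, e^{\lambda(U-wV/\rho)/2}
=(1-\lambda)^{-(N+k)/2}\Big(1+\frac{\lambda w}{1-\lambda}\Big)^{-N/2}\\
&=(1-\lambda)^{-k/2}(1-\lambda+\lambda w)^{-N/2}
\le(1-\lambda)^{-k/2}\,w^{-\lambda N/2},
\end{split}
\end{equation}
where the last step is the arithmetic--geometric mean inequality $1-\lambda+\lambda w\ge w^\lambda$. Hence
\[
\bbE\big[(\rho U/V)^m\big]\le1+(1-\lambda)^{-k/2}\int_1^\infty mw^{m-1-\lambda N/2}\,dw
\le(1-\lambda)^{-k/2}\frac{\lambda N}{\lambda N-2m}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:odds}
In the setting of Theorem \ref{thm:fin}, let $\Omega_{0n}\in\calU_p$, $j\ge2$, $T=S_{0j}$ and $S\subseteq\{1,\ldots,j-1\}$ with $|S|\le R_j$. Put $k=|S\setminus T|$ and $l=|T\setminus S|$. Then
\[
\bbE_0\big[(\what d_T/\what d_S)^m\big]\le2K^{1+k/2}\,p^{-2\Cbm l}.
\]
\end{lemma}

\begin{proof}
Write $a=a_{0j}$ and $d=d_{0j}$, and let $Z=(X_{11},\ldots,X_{1,j-1})^T$ be the first $j-1$ coordinates of $X_1$. Since $Z$ is centered Gaussian, the residual $a^TZ-\bbE_0(a^TZ\mid Z_S)$ is independent of $Z_S$. It equals $b^TZ$ for a deterministic vector $b$ that agrees with $a$ outside $S$. Put $\tau^2=\Var(b^TZ)/d$ and $\eta=d^{-1/2}\tilde Z_jb\sim N_n(0,\tau^2I_n)$. By \eqref{reg}, $\bfX_S$, $\xi$ and $\eta$ are mutually independent, and
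\[
\tilde X_j=\tilde Z_ja+d^{1/2}\xi=\tilde Z_j(a-b)+d^{1/2}(\xi+\eta).
\]
As $a$ is supported on $T$ and $a-b$ on $S$,
\begin{equation}\label{UV}
\begin{split}
n\what d_T/d&=\|(I_n-P_T)\xi\|_2^2\le\|(I_n-P_{S\cap T})\xi\|_2^2=:U,\\
n\what d_S/d&=\|(I_n-P_S)(\xi+\eta)\|_2^2=:V.
\end{split}
\end{equation}
Given $\bfX_S$, the ranges of $I_n-P_S$ and $I_n-P_{S\cap T}$ are fixed nested subspaces of dimensions $N=n-|S|$ and $N+k$. Expressing $\xi$ and $\eta$ in an orthonormal basis adapted to these subspaces shows that $(U,V)$ has the law in Lemma \ref{lem:ratio}. Take $\lambda=(1+\alpha)/2$, so that $1-\lambda=1/K$. By \eqref{cap},
\[
\lambda N-2m\ge(\lambda-\alpha)n-R_j-\nu_0\ge\frac{(1-\alpha)n}{4}=\frac{n}{2K}.
\]
Since $\lambda N\le n$, Lemma \ref{lem:ratio} yields
\begin{equation}\label{mom}
\bbE_0\big[(\what d_T/\what d_S)^m\big]\le2K^{1+k/2}(1+\tau^2/K)^{-m}.
\end{equation}

It remains to bound the last factor. Let $x=\epsilon_0^2\|a_{T\setminus S}\|_2^2$. Condition (A1) gives
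\[
d+\epsilon_0\|a\|_2^2\le d+\Var(a^TZ)=\Var(X_{1j})\le\epsilon_0^{-1}.
\]
Hence $x\le1$ and $d\le\epsilon_0^{-1}$, and so $\tau^2\ge\epsilon_0\|b\|_2^2/d\ge x$. Using $m\ge\alpha n/2$, the inequality $\log(1+y)\ge y/2$ on $[0,1]$, and then (A3), we obtain
\[
m\log\Big(1+\frac{\tau^2}{K}\Big)\ge\frac{\alpha n}{2}\cdot\frac{x}{2K}=\frac{\alpha(1-\alpha)nx}{8}\ge2\Cbm\,l\log p .
\]
Substituting this into \eqref{mom} proves the lemma.
\end{proof}

\begin{remark}
\citet{LLL} note that their theorem also holds when $d_j$ has the inverse-gamma prior $IG(\nu_0/2,\nu_0')$ with a constant $\nu_0'>0$. The proof above covers this case too. In \eqref{post}, $\what d_S$ becomes $\what d_S+2\nu_0'/(\alpha n)$, so both $U$ and $V$ increase by $c=2\nu_0'/(\alpha d)$. This multiplies the bound \eqref{tail} by at most $e^{c/2}$. Since $d=\Var(X_{1j}-a^TZ)\ge\epsilon_0$, inequality \eqref{bound} holds with the additional factor $\exp\{\nu_0'/(\alpha\epsilon_0)\}$.
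\end{remark}

\begin{thebibliography}{9}

\bibitem[Cao, Khare and Ghosh(2019)]{Cao}
Cao, X., Khare, K. and Ghosh, M. (2019).
Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models.
\emph{Ann. Statist.} \textbf{47} 319--348.

\bibitem[Fang and Ghosh(2022)]{FG}
Fang, X. and Ghosh, M. (2022).
High-dimensional properties for empirical priors in linear regression with unknown error variance.
arXiv:2202.05419.

\bibitem[Lee, Lee and Lin(2019)]{LLL}
Lee, K., Lee, J. and Lin, L. (2019).
Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors.
\emph{Ann. Statist.} \textbf{47} 3413--3437. Statements and proofs are cited from arXiv:1811.06198.

\bibitem[Martin, Mess and Walker(2017)]{MMW}
Martin, R., Mess, R. and Walker, S.~G. (2017).
Empirical Bayes posterior concentration in sparse high-dimensional linear models.
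\emph{Bernoulli} \textbf{23} 1822--1847. See also Appendix C of arXiv:1406.7718.

\bibitem[Rahnama Rad(2009)]{RR}
Rahnama Rad, K. (2009).
Sharp sufficient conditions on exact sparsity pattern recovery.
arXiv:0910.0456.

\bibitem[Rossell(2018)]{R}
Rossell, D. (2018).
Concentration of posterior probabilities and normalized $L_0$ criteria in regression.
arXiv:1806.04071.

\bibitem[Verzelen(2008)]{V}
Verzelen, N. (2008).
High-dimensional Gaussian model selection on a Gaussian design.
arXiv:0808.2152.

\bibitem[Wainwright(2009)]{W}
Wainwright, M.~J. (2009).
Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting.
\emph{IEEE Trans. Inform. Theory} \textbf{55} 5728--5741.

\bibitem[Zhou and Chang(2021)]{ZC}
Zhou, Q. and Chang, H. (2021).
Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes.
arXiv:2101.04084.

\end{thebibliography}

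\end{document}
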